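# Zeros of the Marginal Likelihood and the Limits of Mini-Batch Sampling in Static and Dynamic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Langevinized ensemble Kalman filter of Zhang, Song and Liang uses mini-batches to sample non-Gaussian posteriors. We determine how much data any such method can leave unread when the measurements are linear and Gaussian. The prior is held fixed in units in which the data have identity Fisher information. Let $d$ be the distance from real space to the complex zeros of the marginal density of the sufficient statistic. It is finite for every non-Gaussian prior. Every adaptive algorithm that always leaves a fraction $\delta$ of the information unread has total variation and Wasserstein error at least $\exp\{-(2d^2+o(1))/\delta\}$ as $\delta\to0$, whatever the sample size. For $N$ identically distributed blocks and priors with bounded posterior covariance, we attain this error up to an additive $O(N^{-1/2})$. With such blocks, a fixed fraction can be skipped with vanishing error if and only if the prior is Gaussian. For $p$ independent copies of a non-Gaussian scalar model with bounded posterior variance, observed together in each block, the optimal total variation error jumps from $0$ to $1$ at $4d^2N/\log p$ unread blocks, provided $p\to\infty$ and $p^2=o(N)$. A lower bound $ce^{-C/\delta}$ also holds uniformly in time for filtering with any bounded, continuous, nonconstant propagator and nondegenerate Gaussian model noise.

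## 1 Introduction

Large data sets have made the likelihood the most expensive part of many Bayesian computations. A common response is to work with a small random part of the data at each step. Examples include stochastic gradient Langevin dynamics (Welling and Teh, 2011), subsampled Metropolis–Hastings algorithms (Korattikara et al., 2014; Bardenet et al., 2017), and piecewise deterministic samplers (Bierkens et al., 2019).

Zhang, Song and Liang (2021), hereafter ZSL, carried this idea over to dynamic data. The ensemble Kalman filter (EnKF; Evensen, 1994) is in general inconsistent when the forecast is not Gaussian. The Langevinized EnKF addresses this by running a mini-batch Langevin iteration at each stage. Under conditions that include strong log-concavity and a bounded propagator, Theorem S2 of ZSL gives a limiting Wasserstein error of $O(1/N)$ with $N$ observations per stage. It requires sufficiently many iterations per stage, and so leaves open how much of the data must be read.

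The existing lower bounds do not settle this. Nagapetyan et al. (2017) and Brosse et al. (2018) studied the limitations of particular Langevin schemes. Johndrow et al. (2020), the closest work to ours, proved a cost of order at least $N/\log N$ for a broad class of subsampling chains, and of order $N$ for several specific ones. Chatterji et al. (2022), Chen et al. (2026) and Ou and Wang (2026) studied stochastic gradient oracles, for which Chen et al. showed that light-tailed noise permits a cost polylogarithmic in the inverse error. All of these results leave room for a sampler that is asymptotically exact while skipping a fixed fraction of the data.

We consider the dynamic system

$$
x_t=g(x_{t-1})+u_t,\quad u_t\sim N(0,U),\qquad y_{t,i}=H_{t,i}x_t+\eta_{t,i},\quad i=1,\dots,N, \tag{1}
$$

where $x_t\in\mathbb R^p$, $\eta_{t,i}\sim N(0,I)$, and the noises are independent. We also consider the inverse problem formed by a single stage.

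Our aim is to find the smallest error that any algorithm can achieve for a given amount of unread data. For a non-Gaussian prior that is informative on the scale of the likelihood, we show that no fixed fraction can be skipped without a persistent bias. For one update with identically distributed blocks and bounded posterior covariance, we find the exact exponent of this bias. It is determined by the complex zeros of the marginal likelihood. To our knowledge, both the obstruction and the exponent are new.

Several ingredients have precedents. Nacu and Peres (2005) connected analytic continuation with the number of inputs used by a Bernoulli factory. Zero-free regions govern the approximation of partition functions (Barvinok, 2016), and their use in characterizing Gaussian laws goes back to Cramér (1936). Our sampler uses a deconvolution kernel of the type studied by Stefanski and Carroll (1990). Repairing a signed kernel to obtain a Markov kernel also appears in Lou et al. (2024).

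Section 2 defines the problem and explains the obstruction. Section 3 states the results for static and dynamic learning. Section 4 works out two examples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Why Is Subsampling Harmless Only for Gaussian Priors?

Consider one stage, with prior $\nu$ on $\mathbb R^p$ and observations

$$
y_i=H_ix+\eta_i,\quad i=1,\dots,N,\qquad \sum_{i=1}^N H_i^\top H_i=I_p. \tag{2}
$$

Each $y_i$ may be a block of measurements. Any linear Gaussian model with independent blocks and a nonsingular information matrix takes this form after a linear change of variables. The statistic $T=\sum_iH_i^\top y_i\sim N(x,I_p)$ is sufficient. Its marginal density and the posterior given $T=z$ are

$$
m(z)=\int\phi(z-x)\,\nu(dx),\qquad \pi_z(dx)=f_x(z)\,\nu(dx),\qquad f_x(z)=\frac{\phi(z-x)}{m(z)},
$$

where $\phi(z)=(2\pi)^{-p/2}e^{-z\cdot z/2}$. With the dot product extended bilinearly, $m$ is entire on $\mathbb C^p$. Define

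$$
d=d(\nu)=\inf\{|\operatorname{Im}z|:z\in\mathbb C^p,\ m(z)=0\}. \tag{3}
$$

We count degenerate normal laws, including point masses, as Gaussian.

We call $H_i=N^{-1/2}I_p$ the *replicated design*. Identically distributed blocks reduce to this case. Each observation then measures $x/\sqrt N$ with unit noise, so an error of $1/N$ in the units of ZSL corresponds to $N^{-1/2}$ in ours.

A *sampler* knows $\nu$ and the $H_i$, and has an independent random seed. It reads observations one at a time, choosing the next index and the stopping time adaptively, and returns $X\in\mathbb R^p$. Its computation and memory are unrestricted. Any observation used in a precomputed summary counts as read.

Let $S$ be the set of indices read, and put

$$
\Delta=\lambda_{\min}\Big(\sum_{i\notin S}H_i^\top H_i\Big).
$$

In the replicated design, $\Delta$ is the unread fraction. Let $P_y$ be the law of $X$ given all the data. We compare $P_y$ with $\pi_T$ and average over data drawn from the model.

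Suppose that $k$ observations of a replicated design are read. Their rescaled mean behaves like $T$ plus Gaussian noise of variance $s^2=(N-k)/k$. For a centered Gaussian prior, $\pi_z=N(Bz,B)$ with $0\preceq B\preceq I$. If $s\le1$ and $\widetilde T\sim N(z,s^2I)$, then

$$
B\widetilde T+N(0,B-s^2B^2)\sim\pi_z. \tag{4}
$$

Thus subsampling noise can replace noise that the sampler would otherwise inject. This idea is familiar; see, for example, Mandt et al. (2017).

For a general prior, the unread data smooth every output expectation, making it an entire function of $T$. Posterior expectations have $m(T)$ in their denominator, and some of them are singular at the zeros of $m$. The two cannot agree unless $m$ has no zeros, which forces the prior to be Gaussian. The next section makes this precise.

## 3 Limits of Mini-Batch Sampling

### 3.1 Linear Inverse Problem

**Theorem 1 (Lower bound).** *Let $\nu$ be any non-Gaussian probability measure on $\mathbb R^p$. Then $d<\infty$. For each $\gamma>0$ there is $c=c(\nu,\gamma)>0$ such that, for every $N$, every design (2), every sampler and every $\delta\in(0,1)$,*

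$$
E\,D(P_y,\pi_T)+P(\Delta<\delta)\ \ge\ c\exp\Big\{-\frac{2d^2+\gamma}{\delta}\Big\}. \tag{5}
$$

*Here $D$ may be total variation, $W_1$ or $W_2$.*

The second term vanishes if the sampler always leaves a fraction $\delta$ of the information unread.

To show that $2d^2$ is the right constant, we assume

$$
\operatorname{Cov}_{\pi_z}(x)\preceq\Lambda I_p\quad\text{for some }\Lambda<\infty\text{ and all }z\in\mathbb R^p. \tag{C}
$$

By the Brascamp–Lieb inequality, (C) holds for log-concave priors and whenever the posterior is strongly log-concave, as in condition (A.1) of ZSL. It also holds for every predictive distribution of (1) with bounded $g$, by (S5) below, and for the variable selection prior in Section 4.1.

Write $\bar x(z)$ for the mean of $\pi_z$. The following algorithm corrects the posterior for subsampling noise by deconvolution up to a finite frequency.

**Algorithm 1 (Deconvolved analysis step for the replicated design).**

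0. *(Initialization)* Fix the number $r\ge1$ of unread observations, and constants $\theta\in(0,1)$, $d_1\in(0,d)$ and $\kappa,A>0$. Set $k=N-r$, $s^2=r/(\theta k)$, $\beta=1-\kappa s^2$, $v=\beta s^2$, and
$$
L(h)=\frac{\beta^{p/2}}{(2\pi)^p}\,e^{-\kappa|h|^2/(2\beta)}\int_{|\omega|\le2d_1/v}e^{v|\omega|^2/2+i\omega\cdot h}\,d\omega .
$$

1. *(Subsampling)* Read a uniformly chosen set $S$ of $k$ observations.

2. *(Perturbation)* Draw $\widetilde T\sim N\big(\frac{\sqrt N}{k}\sum_{i\in S}y_i,\ (1-\theta)s^2I_p\big)$.

3. *(Analysis)* With $z=\widetilde T$, draw $X$ from the law proportional to
$$
w(x,z)\,1\{|x-\bar x(z)|\le A/s\}\,\pi_z(dx),\qquad w(x,z)=\int L(h)\frac{f_x(z+h)}{f_x(z)}\,dh. \tag{6}
$$

The function $L$ is real but takes both signs. Lemma S3 specifies $\kappa$ and $A$ and shows that (6) is a positive measure when $s$ is small.

**Theorem 2 (Matching upper bound).** *Let $\nu$ be non-Gaussian and satisfy (C), and take the replicated design. Then $d>0$. For each $\gamma>0$ there are $C,\delta_0>0$ and tuning constants, all independent of $N$ and $r$, such that Algorithm 1 satisfies*

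$$
\{E\,\mathrm{KL}(P_y\|\pi_T)\}^{1/2}\le C\exp\Big\{-\frac{2d^2-\gamma}{\delta}\Big\}+\frac C{\sqrt N}\qquad\text{whenever }\delta=\frac rN\le\delta_0. \tag{7}
$$

*The same bound holds for the expected total variation error. If the posterior is strongly log-concave, it also holds for the expected $W_2$ error.*

**Corollary 1.** *Fix $p$ and $\nu$, take the replicated design, and let $N\to\infty$.*

*(i) There exist $\delta>0$ and samplers that always leave at least $\delta N$ observations unread and have vanishing expected total variation error if and only if $\nu$ is Gaussian.*

*(ii) Let $\nu$ be non-Gaussian and satisfy (C), and let $0<\alpha\le1/2$. Consider samplers that always leave at least $cN/\log N$ observations unread. Expected total variation error $O(N^{-\alpha})$ is attainable if $0<c<2d^2/\alpha$, and is unattainable if $c>2d^2/\alpha$. For a strongly log-concave posterior, the same holds in $W_2$.*

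**Remark 1.** The accuracy considered by ZSL corresponds to $\alpha=1/2$. Under the assumptions of part (ii), the optimal reading budget at this accuracy is

$$
N-(4d^2+o(1))\frac{N}{\log N}.
$$

Whatever its ensemble size, the Langevinized EnKF reads at most $\mathcal Kn$ observations in $\mathcal K$ iterations with batch size $n$. No choice of learning rate, gain matrix or variance reduction can bring $\mathcal Kn$ below this budget.

### 3.2 High-Dimensional Inverse Problem

In fixed dimension, the bias in (5) is small when $\delta$ is small. In high dimension, it accumulates over the coordinates. It then rules out even crude total variation accuracy, including for samplers with random budgets.

**Theorem 3.** *Let $\nu$ be a non-Gaussian law on $\mathbb R$, with $d=d(\nu)$. Take the prior $\nu^{\otimes p}$ and the replicated design, so that each observation read is a full $p$-vector. Let $p\to\infty$.*

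*(i) If $c>4d^2$, then uniformly over $N$ and all samplers,*

$$
E\,\mathrm{TV}(P_y,\pi_T)\ge P\Big(\Delta\ge\frac c{\log p}\Big)-o(1).
$$

*(ii) If $0<c<4d^2$, $\nu$ satisfies (C), and $p^2/N\to0$, then some sampler always leaves at least $cN/\log p$ observations unread and has $E\,\mathrm{TV}(P_y,\pi_T)\to0$.*

### 3.3 Data Assimilation with Linear Measurement Equation

Return to (1), with an arbitrary law for $x_0$ and with $\sum_iH_{t,i}^\top H_{t,i}=I_p$ at every stage. We give the filter all earlier data for free. Let $\Delta_t$ be its unread information at stage $t$, and let $\widetilde\pi_t$ be the law of its output given $y_{1:t}$.

**Theorem 4.** *Suppose that $U$ is positive definite and that $g$ is bounded, continuous and nonconstant. There are $c,C>0$, depending only on $g$, $U$ and $p$, such that every filter satisfies*

$$
E\,D\big(\widetilde\pi_t,\pi(x_t\mid y_{1:t})\big)+P(\Delta_t<\delta)\ge ce^{-C/\delta}
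$$

*for all $t\ge2$, all $N$ and all $\delta\in(0,1)$. Here $D$ may be total variation, $W_1$ or $W_2$.*

**Remark 2.** The error does not fade as the number of stages or the sample size grows. For the replicated design, a filter with a fixed budget and error $O(N^{-\alpha})$, for any $\alpha>0$, must read $N-O(N/\log N)$ observations at every stage $t\ge2$.

## 4 Examples for Static and Dynamic Learning

### 4.1 Bayesian Variable Selection

ZSL use a prior of the form $\nu=(1-p_0)N(0,\tau_1^2)+p_0N(0,\tau_2^2)$ for each coefficient. Take $0<p_0<1$ and $\tau_1<\tau_2$, in the units of (2), and put

$$
b_0=\frac1{1+\tau_1^2}-\frac1{1+\tau_2^2},\qquad \ell=\log\frac{(1-p_0)\sqrt{1+\tau_2^2}}{p_0\sqrt{1+\tau_1^2}}.
$$

The zeros of $m$ solve $b_0z^2/2=\ell+(2j+1)\pi i$ with $j\in\mathbb Z$. Therefore

$$
d^2=\frac{\sqrt{\ell^2+\pi^2}-\ell}{b_0}.
$$

The posterior is a mixture of two normal laws with variances below one. Their means differ by at most $|z|$, and the first has weight at most $e^{\ell-b_0z^2/2}$. Hence (C) holds, and Theorems 1–3 apply.

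For instance, $p_0=0.0005$, $\tau_1^2=1$ and $\tau_2^2=199$ give $d^2\approx0.98$. The asymptotic threshold in Theorem 3 is then about $3.9N/\log p$. Decreasing $p_0$ decreases $d$, and so lowers the threshold.

### 4.2 A Strongly Log-Concave Filter

Take $p=1$, $U=1$, $g=\tanh$ and the replicated design. Then

$$
-\partial_{x_t}^2\log\pi(x_t\mid y_{1:t})=2-\operatorname{Var}\{g(x_{t-1})\mid x_t,y_{1:t-1}\}\in[1,2].
$$

For the rescaled state $x_t/\sqrt N$, the curvature lies in $[N,2N]$ and the propagator is bounded and 1-Lipschitz. Thus conditions (A.1), (A.2) and (A.5) of ZSL hold. Nevertheless, by Theorem 4, skipping a fixed fraction of the data causes an error of order at least $N^{-1/2}$ in these units. This is the order of the posterior standard deviation. With a fixed budget, an error of $O(1/N)$ requires all but $O(N/\log N)$ observations at each stage $t\ge2$.

The rescaled model noise has variance $1/N$. The example therefore does not contradict Theorem S2 of ZSL, whose constant depends on the model noise and whose iteration count is unrestricted.

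## 5 Discussion

A Gaussian prior lets a sampler absorb subsampling noise exactly. Any other prior produces complex singularities in the posterior, and these limit how much of the data can go unread.

The asymptotic statements hold the prior, or the dynamics, fixed in the units of (2). This is the regime in which the forecast and the new data both influence the update. If the prior becomes flat on the scale of the likelihood as $N$ grows, inequality (5) remains valid, but its right side can become negligible.

Algorithm 1 establishes optimality in data access, and we make no claim about its arithmetic cost. The sharp constant is proved for one update with a known prior and the replicated design. For general designs and for filters that subsample every stage, we prove only lower bounds. Finally, in fixed dimension Theorem 1 does not force the *expected* number of reads to be close to $N$. Theorem 3(i) does so in high dimension for samplers with vanishing error.

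# Appendix

Section A proves the lower bounds and Section B the upper bounds. Throughout, $W\sim N(0,I_p)$ and $\widehat u(\omega)=\int e^{i\omega\cdot z}u(z)\,dz$. We use the following classical facts.

- **Borel–Carathéodory.** If $f(\zeta)=\sum a_n\zeta^n$ is holomorphic near $|\zeta|\le R$ and $\operatorname{Re}(f-f(0))\le B$ there, then $|a_n|\le2B/R^n$ for $n\ge1$.
- **Strong log-concavity.** An $\alpha$-strongly log-concave law $\pi$ has covariance at most $I/\alpha$ (Brascamp and Lieb, 1976). It satisfies $W_2^2(P,\pi)\le2\,\mathrm{KL}(P\|\pi)/\alpha$ (Otto and Villani, 2000).
- **Sampling without replacement.** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4).

## A Proofs of the Lower Bounds

### A.1 The Linear Inverse Problem

**Lemma S1.** *If $m$ has no zero in $\mathbb C^p$, then $\nu$ is Gaussian.*

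*Proof.* Write $m=\phi M$, where $M(z)=\int e^{z\cdot x-|x|^2/2}\nu(dx)$ is entire and $|M(z)|\le e^{|z|^2/2}$. If $M$ has no zeros, then $M=e^Q$ with $Q$ entire and $\operatorname{Re}Q(z)\le|z|^2/2$. Borel–Carathéodory on each complex line through the origin shows that $Q$ is a polynomial of degree at most two.

Hence $e^{-|x|^2/2}\nu(dx)$ is proportional to a Gaussian law on an affine subspace. On that subspace, $\nu$ has finite mass and a density that is the exponential of a quadratic polynomial. It is therefore Gaussian. ∎

Fix a zero $z_0=a+ib$ of $m$, a number $\delta\in(0,1)$ and a cutoff $\Omega>0$. For real $x$ and $z$, define

$$
\psi(x)=e^{-ib\cdot(x-a)},\qquad K(z)=\frac1{(2\pi)^p}\int_{|\omega|\le\Omega}e^{i\omega\cdot(z-z_0)}d\omega,
$$

and put

$$
\tau=\frac1{(2\pi)^p}\int_{|\omega|>\Omega}e^{|b||\omega|-\delta|\omega|^2/2}d\omega.
$$

Then $\|K\|_\infty\le\Omega^pe^{|b|\Omega}$. Let $\mathcal F$ be generated by the seed and by the indices and values read.

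**Lemma S2.**

*(i) $\big|E[\psi(x)K(T)]-e^{|b|^2/2}m(a)\big|\le\tau$.*

*(ii) If $Y$ is complex valued, $\mathcal F$-measurable and $|Y|\le1\{\Delta\ge\delta\}$, then $|E[YK(T)]|\le\tau$.*

*Proof.* Suppose that $u$ is entire, integrable on $\mathbb R^p$, and satisfies $|\widehat u(\omega)|\le e^{-\delta|\omega|^2/2}$. Both sides of its Fourier inversion formula are entire, so the formula holds at $z_0$. Consequently,

$$
\Big|\int K(z)u(z)\,dz-u(z_0)\Big|\le\tau. \tag{S1}
$$

For (i), take $u(z)=\int\psi(x)\phi(z-x)\nu(dx)$. Then $|\widehat u(\omega)|\le e^{-|\omega|^2/2}$. Since

$$
\phi(z_0-x)=\phi(a-x)\,e^{|b|^2/2}\,e^{ib\cdot(x-a)},
$$

we have $u(z_0)=e^{|b|^2/2}m(a)$, and (S1) applies.

For (ii), fix a set $S_0$ of indices. The event $\{S=S_0\}$, and the run of the sampler on that event, depend only on the seed and $(y_i)_{i\in S_0}$. Given $x$ and $\mathcal F$, the unread observations therefore keep their original Gaussian law. Their contribution to $T$ has covariance $\sum_{i\notin S}H_i^\top H_i$. Thus, for every fixed $x\in\mathbb R^p$,

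$$
\big|E_x[Ye^{i\omega\cdot T}]\big|\le e^{-\delta|\omega|^2/2}. \tag{S2}
$$

By sufficiency, the bounded function $F(z)=E_x[Y\mid T=z]$ can be chosen independently of $x$. At $x=0$, (S2) bounds the Fourier transform of $\phi F$. Hence $\phi F$, and therefore $F$, has an entire version.

Now take $u=mF$. It is entire, and averaging (S2) over $\nu$ gives the required bound on $\widehat u$. Moreover, $u(z_0)=m(z_0)F(z_0)=0$. Since $\int Ku=E[YK(T)]$, the claim follows from (S1). ∎

**Proof of Theorem 1.** Lemma S1 gives $d<\infty$. Apply Lemma S2 with $Y=\psi(X)1\{\Delta\ge\delta\}$ to obtain

$$
|E[\psi(x)K(T)]|\ge m(a)-\tau,\qquad |E[\psi(X)K(T)]|\le\tau+\|K\|_\infty P(\Delta<\delta).
$$

The function $\psi$ has modulus one and is $|b|$-Lipschitz. Conditioning on $y$ shows that these two expectations differ by at most $\|K\|_\infty\max(2,|b|)\,E\,D(P_y,\pi_T)$, for each of the three distances. Therefore

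$$
E\,D(P_y,\pi_T)+P(\Delta<\delta)\ge\frac{m(a)-2\tau}{\max(2,|b|)\,\|K\|_\infty}.
$$

Suppose that $|b|\le\bar b$ and $m(a)\ge m_0>0$, and fix $\gamma'>0$. If $\Omega\ge(2\bar b+\gamma')/\delta$, then

$$
\tau\le(2\pi)^{-p}\int_{|\omega|>\Omega}e^{-\gamma'|\omega|/2}d\omega. \tag{S3}
$$

Choose $\Omega_0$ so that the right side of (S3) is at most $m_0/4$ for $\Omega\ge\Omega_0$. Take $\Omega=\max\{\Omega_0,(2\bar b+\gamma')/\delta\}$. Using $\Omega^p\le Ce^{\gamma'\Omega}$, we get

$$
E\,D(P_y,\pi_T)+P(\Delta<\delta)\ge c(p,\bar b,m_0,\gamma')\exp\Big\{-\frac{(\bar b+\gamma')(2\bar b+\gamma')}\delta\Big\}. \tag{S4}
$$

Finally, choose a zero with $|b|$ sufficiently close to $d$, set $\bar b=|b|$ and $m_0=m(a)$, and take $\gamma'$ small. ∎

### A.2 The High-Dimensional Problem

**Proof of Theorem 3(i).** Choose a zero $a+ib$ of the one-dimensional marginal density, and $\gamma'>0$, such that $|b|(2|b|+\gamma')<c/2$. Use the one-dimensional functions $\psi$ and $K$ with $\delta=c/\log p$ and $\Omega=(2|b|+\gamma')/\delta$. By (S3) and the bound on $\|K\|_\infty$,

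$$
e_p:=\tau+\|K\|_\infty/\sqrt p\longrightarrow0.
$$

Define $Z(x,z)=p^{-1}\sum_{j=1}^p\psi(x_j)K(z_j)$. The pairs $(x_j,T_j)$ are independent, so Lemma S2(i) gives

$$
E\big|Z(x,T)-e^{b^2/2}m(a)\big|\le e_p.
$$

The columns $(x_j,y_{1j},\dots,y_{Nj})$ are independent across $j$. They remain so given the seed and any fixed set of observations. By the argument preceding (S2), $T_1,\dots,T_p$ are therefore independent given $\mathcal F$. Since $X$ is $\mathcal F$-measurable, the conditional variance of $Z(X,T)$ is at most $\|K\|_\infty^2/p$.

For a fixed $j$, regard the other columns as part of the seed of a one-dimensional sampler. Let $Y$ be $1\{\Delta\ge\delta\}$ times the conjugate phase of $E[K(T_j)\mid\mathcal F]$. Lemma S2(ii) gives

$$
E\big[1\{\Delta\ge\delta\}\,|E[K(T_j)\mid\mathcal F]|\big]\le\tau.
$$

Together with the variance bound, this yields $E[1\{\Delta\ge\delta\}|Z(X,T)|]\le e_p$. By Markov's inequality,

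$$
P\{|Z(x,T)|\ge m(a)/2\}\ge1-\frac{2e_p}{m(a)},
$$

$$
P\{|Z(X,T)|\ge m(a)/2\}\le1-P(\Delta\ge\delta)+\frac{2e_p}{m(a)}.
$$

The two probabilities on the left differ by at most $E\,\mathrm{TV}(P_y,\pi_T)$. ∎

### A.3 Data Assimilation

**Proof of Theorem 4.** Put $G=\sup|g|$, $J=(I+U)^{-1}$ and $B=I-J\succ0$. Given $y_{1:t-1}$, the prior for $x_t$ is $\mu_t*N(0,U)$, where $\mu_t$ is the conditional law of $g(x_{t-1})$. Consequently, for every $t\ge1$, the filtering distribution is a mixture of the laws

$$
N(Jw+BT_t,\,B),\qquad |w|\le G, \tag{S5}
$$

where $T_t$ is the sufficient statistic at stage $t$.

Fix $t\ge2$. Since $T_{t-1}=g(x_{t-2})+N(0,I+U)$, there is $R_1$, independent of $t$, such that $P(|T_{t-1}|\le R_1)\ge1/2$. Condition on any past data with $|T_{t-1}|\le R_1$.

Because $g$ is continuous and nonconstant, there are a unit vector $e$ and two fixed balls on which the ranges of $e\cdot Jg$ are a positive distance apart. By (S5) at stage $t-1$, the filtering probability of each ball is bounded below by a positive constant.

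Let $\widetilde\mu$ be the probability measure proportional to $e^{-w\cdot Jw/2}\mu_t(dw)$. The tilting factor lies in $[e^{-G^2/2},1]$. Hence

$$
\operatorname{Var}_{\widetilde\mu}(e\cdot Jw)\ge v_0
$$

for a constant $v_0=v_0(g,U,p)>0$.

Let $m$ be the conditional marginal density of $T_t$. For $\zeta\in\mathbb C$, the function $m(\zeta e)$ equals a nonvanishing factor times

$$
f(\zeta)=\int e^{\zeta\,e\cdot Jw}\,\widetilde\mu(dw),\qquad f(0)=1,\quad |f(\zeta)|\le e^{G|\zeta|}.
$$

If $f$ has no zero in $|\zeta|\le R$, then Borel–Carathéodory applied to the second coefficient of $\log f$ gives $v_0/2\le2G/R$. Thus $m$ has a zero $a+ib$ with $|a|,|b|\le5G/v_0$.

The density $m$ is a mixture of $N(w,I+U)$ densities with $|w|\le G$, so $m(a)\ge m_0(g,U,p)>0$. Apply (S4) conditionally, with $\bar b=5G/v_0$ and $\gamma'=1$, and average over the past data. ∎

## B Proofs of the Upper Bounds

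### B.1 The Deconvolved Analysis Step

**Lemma S3.** *Let $\nu$ be non-Gaussian and satisfy (C). Then $d>0$. For each $d_1\in(0,d)$ there are $\kappa,A,C,s_0>0$ with the following property. For $0<s\le s_0$, (6) defines a probability kernel $\mathsf Q(\cdot\mid z)$, and $\bar P_z=E\,\mathsf Q(\cdot\mid z+sW)$ satisfies*

$$
\sup_{z\in\mathbb R^p}\chi^2(\bar P_z\|\pi_z)\le C\varepsilon^2,\qquad \varepsilon=e^{-2d_1^2/s^2}.
$$

*Proof.* All constants below are independent of $x$, $z$ and $s$.

*Step 1: bounds in the zero-free tube.* For real $z$, write $\xi=x-\bar x(z)$ and $M_z(h)=\int e^{h\cdot\xi}\pi_z(dx)$. Then $M_z$ has no zero in $|\operatorname{Im}h|<d$, and

$$
f_x(z+h)/f_x(z)=e^{h\cdot\xi}/M_z(h).
$$

For real $h$, the Hessian of $\log M_z(h)$ is the covariance of $\pi_{z+h}$. Condition (C) therefore gives, for real $h$ and $b$,

$$
1\le M_z(h)\le e^{\Lambda|h|^2/2},\qquad |M_z(ib)-1|\le\Lambda|b|^2/2. \tag{S6}
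$$

The second bound implies $d\ge\sqrt{2/\Lambda}$. Averaging the first at $h=W/\sqrt{2\Lambda}$ gives

$$
\int e^{|\xi|^2/(4\Lambda)}\,d\pi_z\le2^{p/2}. \tag{S7}
$$

Fix $d_2\in(d_1,d)$. For a real unit vector $e$, the function $\Lambda d^2/2-\log|M_z(\zeta e)|$ is nonnegative and harmonic in $|\zeta|<d$. Its value at zero is $\Lambda d^2/2$. Harnack's inequality gives $|M_z(ib)|\ge c$ for $|b|\le d_2$, uniformly in $z$. It follows that

$$
|M_z(h+ib)|=M_z(h)\,|M_{z+h}(ib)|\ge c\qquad(h\in\mathbb R^p,\ |b|\le d_2).
$$

Set

$$
c_0=\min\Big\{\frac{d_1(d_2-d_1)}4,\frac{d_1^2}{16}\Big\},\qquad A=8d_1\sqrt\Lambda,\qquad \kappa=\max\Big\{16\Lambda,\frac{A^2}{c_0}\Big\}.
$$

Take $s$ small enough that $\beta=1-\kappa s^2\ge1/2$. For $\lambda\in[1/2,1]$, define

$$
u_\lambda(h)=\frac{\exp\{-\kappa\,h\cdot h/(2\lambda)+h\cdot\xi\}}{M_z(h)}.
$$

For real $h$ and $|b|\le d_2$, we have $|u_\lambda(h+ib)|\le Ce^{-\kappa|h|^2/2+h\cdot\xi}$. Shifting the contour by $id_2\omega/|\omega|$ gives

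$$
|\widehat u_\lambda(\omega)|\le Ce^{|\xi|^2/(2\kappa)}e^{-d_2|\omega|}. \tag{S8}
$$

*Step 2: accuracy of the signed kernel.* Let

$$
L_0(h)=(2\pi)^{-p}e^{-\kappa|h|^2/2}\int_{|\omega|\le2d_1/s^2}e^{i\omega\cdot h}d\omega.
$$

Completing the square shows that convolution with $N(0,s^2I)$ maps

$$
\beta^{-p/2}\exp\Big\{\frac{-\kappa|h|^2/2+i\omega\cdot h+s^2|\omega|^2/2}{\beta}\Big\}\quad\text{to}\quad e^{-\kappa|h|^2/2+i\omega\cdot h}.
$$

Integrate over $|\omega|\le2d_1/s^2$ and substitute $\omega=\beta\omega'$ on the left. This shows that the same convolution maps $L$ to $L_0$.

Define $w_0$ as in (6), with $L_0$ in place of $L$. Since $f_x(z+h)\le f_x(z)e^{h\cdot\xi}$ for real $h$, Fubini's theorem applies and gives

$$
E\big[f_x(z+sW)\,w(x,z+sW)\big]=f_x(z)\,w_0(x,z). \tag{S9}
$$

In terms of Fourier transforms,

$$
w_0=\frac1{(2\pi)^p}\int_{|\omega|\le2d_1/s^2}\widehat u_1(\omega)\,d\omega,\qquad
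w=\frac{\beta^{p/2}}{(2\pi)^p}\int_{|\omega|\le2d_1/v}e^{v|\omega|^2/2}\,\widehat u_\beta(\omega)\,d\omega.
$$

We have $u_1(0)=1$, and $v|\omega|^2/2\le d_1|\omega|$ in the second integral. Hence (S8) gives

$$
|w_0-1|\le C\varepsilon\,e^{|\xi|^2/(2\kappa)},\qquad |w|\le Ce^{|\xi|^2/(2\kappa)}. \tag{S10}
$$

*Step 3: positivity.* Suppose that $|\xi|\le A/s$. Let $V=\sqrt v\,W$. We compare $\beta^{-p/2}w$ with

$$
w_1=E[u_\beta(iV);\,|V|\le d_1]=\frac1{(2\pi)^p}\int\widehat u_\beta(\omega)\,E[e^{\omega\cdot V};\,|V|\le d_1]\,d\omega.
$$

The multipliers of $\widehat u_\beta$ in the two expressions both lie in $[0,e^{d_1|\omega|}]$. When $|\omega|\le d_1/(2v)$, their difference is

$$
e^{v|\omega|^2/2}P(|V+v\omega|>d_1)\le e^{d_1|\omega|}P(|V|>d_1/2)\le2^{p/2}e^{d_1|\omega|}e^{-d_1^2/(16v)}.
$$

For the remaining frequencies, use

$$
\int_{|\omega|>d_1/(2v)}e^{-(d_2-d_1)|\omega|}d\omega\le Ce^{-d_1(d_2-d_1)/(4v)}.
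$$

Since $v\le s^2$, these estimates and (S8) give

$$
|\beta^{-p/2}w-w_1|\le Ce^{A^2/(2\kappa s^2)-c_0/s^2}\le Ce^{-c_0/(2s^2)}.
$$

By (S6) and the lower bound on $|M_z(ib)|$, we have $u_\beta(ib)=e^{ib\cdot\xi}\{1+O(|b|^2)\}$ uniformly for $|b|\le d_1$. Thus $w_1=e^{-v|\xi|^2/2}+O(s^2)$, and so

$$
w=e^{-v|\xi|^2/2}+O(s^2).
$$

The leading term lies in $[e^{-A^2/2},1]$. Therefore $0<w\le2$ on $|\xi|\le A/s$ for all sufficiently small $s$.

*Step 4: truncation and normalization.* By (S7), (S10) and the choices of $\kappa$ and $A$,

$$
\|w_0-1\|_{L^2(\pi_z)}\le C\varepsilon,\qquad \int_{|\xi|>A/s}w^4\,d\pi_z\le Ce^{-A^2/(8\Lambda s^2)}=C\varepsilon^4.
$$

Also,

$$
\int w\,d\pi_z=\int L=\int L_0=\int w_0\,d\pi_z=1+O(\varepsilon).
$$

The positive measure (6) therefore has mass $1+O(\varepsilon)$. Its normalized density $w^*(\cdot,z)$ with respect to $\pi_z$ satisfies $\|w^*-w\|_{L^4(\pi_z)}\le C\varepsilon$.

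For real $h$, put $R_h=d\pi_{z+h}/d\pi_z$ and $e_h=(w^*-w)(\cdot,z+h)$. By Cauchy–Schwarz under $\pi_{z+h}$ and (S6),

$$
\|R_he_h\|_{L^2(\pi_z)}^2\le\|e_h\|_{L^4(\pi_{z+h})}^2\Big(\int R_h^3\,d\pi_z\Big)^{1/2}\le C\varepsilon^2e^{9\Lambda|h|^2/4}.
$$

By (S9), $d\bar P_z/d\pi_z=w_0+E[R_{sW}e_{sW}]$. For small $s$, Minkowski's inequality now gives $\|d\bar P_z/d\pi_z-1\|_{L^2(\pi_z)}\le C\varepsilon$. ∎

### B.2 Passing to a Finite Data Set

Conditionally on the data, the subsampling noise is not exactly Gaussian. We control the difference by the second-moment method for mixtures; see Ingster and Suslina (2003).

**Lemma S4.** *Take the replicated design, $1\le r<N$ and $\theta\in(0,1)$. Let $Q_y$ be the law of $\widetilde T$ given $y$ in Steps 1–2 of Algorithm 1. Then*

$$
E\,\chi^2\big(Q_y\|N(T,s^2I)\big)\le C(p,\theta)/N.
$$

*If $2\sqrt N\le r\le N/2$ and $p+2\le(1-\theta)\sqrt N/2$, the bound improves to $Cp^2/N$ with an absolute constant $C$.*

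*Proof.* Run Steps 1–2 twice independently on the same data, with subsets $S$ and $S'$. Let $O$ be the number of indices omitted by both. It is hypergeometric, with mean $r^2/N$ and variance $r^2k^2/\{N^2(N-1)\}$.

Given $S$ and $S'$, the pair $(\widetilde T-T,\widetilde T'-T)$ is centered Gaussian and independent across coordinates. Each coordinate pair has variances $s^2$ and correlation

$$
\rho=\theta\,\frac{O-r^2/N}{kr/N}.
$$

Here $\rho/\theta$ is the correlation before perturbation, so $|\rho|\le\theta$. Also $E\rho=0$ and $E\rho^2=\theta^2/(N-1)$.

If $\phi_\rho$ is the standard bivariate normal density with correlation $\rho$, direct integration gives $\int_{\mathbb R}\phi_\rho(u,u)/\phi(u)\,du=(1-\rho)^{-1}$. Expanding the square in the definition of $\chi^2$ therefore yields

$$
E\,\chi^2\big(Q_y\|N(T,s^2I)\big)=E(1-\rho)^{-p}-1\le p^2E\big[\rho^2e^{(p+2)|\rho|/(1-\theta)}\big], \tag{S11}
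$$

where the inequality follows from Taylor's theorem and $E\rho=0$. This proves the first claim.

Under the additional conditions, $Y=\sqrt N\rho$ equals $\lambda(O-EO)$ with $\lambda\le2\sqrt N/r\le1$. Hoeffding's comparison with a $\mathrm{Binomial}(r,r/N)$ variable gives

$$
Ee^{\pm Y}\le\exp\{(r^2/N)(e^{\pm\lambda}-1\mp\lambda)\}\le e^{\lambda^2r^2/N}\le e^4.
$$

The right side of (S11) is then at most $(p^2/N)E[Y^2e^{|Y|/2}]\le Cp^2/N$. ∎

**Proof of Theorem 2.** Apply the entropy inequality $\int f\,dP\le\mathrm{KL}(P\|\bar P)+\log\int e^f\,d\bar P$ to $f=\log(d\bar P_T/d\pi_T)$. This gives

$$
\mathrm{KL}(P_y\|\pi_T)\le2\,\mathrm{KL}(P_y\|\bar P_T)+\log\{1+\chi^2(\bar P_T\|\pi_T)\}.
$$

The laws $P_y$ and $\bar P_T$ are the images of $Q_y$ and $N(T,s^2I)$ under the same kernel. By data processing and $\mathrm{KL}\le\chi^2$,

$$
\mathrm{KL}(P_y\|\pi_T)\le2\chi^2\big(Q_y\|N(T,s^2I)\big)+\log\{1+\chi^2(\bar P_T\|\pi_T)\}. \tag{S12}
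$$

Lemmas S3 and S4 bound the expectation of the right side by $C/N+C\varepsilon^2$, where

$$
\varepsilon=\exp\{-2\theta d_1^2(1-\delta)/\delta\}\le e^{2d^2}\exp\{-2\theta d_1^2/\delta\}.
$$

Choose $\theta$ and $d_1$ so that $2\theta d_1^2\ge2d^2-\gamma$, and then $\delta_0$ so that $s\le s_0$. This proves (7). Pinsker's inequality gives the total variation bound, and the transport inequality for strongly log-concave laws gives the $W_2$ bound. ∎

**Proof of Corollary 1.** The impossibility statements follow from Theorem 1. The attainability statement in (ii) follows from Theorem 2 with $r=\lceil cN/\log N\rceil$.

For a Gaussian prior, translate so that its mean is zero. Run Steps 1–2 with $r=\lceil N/3\rceil$ and $\theta=3/4$, so that $s\le1$ for large $N$, and return the variable in (4). By Lemma S4 and data processing, the expected total variation error is $O(N^{-1/2})$. ∎

**Proof of Theorem 3(ii).** Choose $\theta$ and $d_1$ with $4\theta d_1^2>c$, and set $r=\lceil cN/\log p\rceil$. Run Steps 1–2 on the vector observations. Then apply the one-dimensional kernel of Lemma S3 independently to each coordinate.

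Both $\bar P_T$ and $\pi_T$ are product measures, so the last term of (S12) is at most $Cp\varepsilon^2$. Since $p^2/N\to0$ and $p\to\infty$, the additional conditions of Lemma S4 eventually hold. Therefore

$$
E\,\mathrm{KL}(P_y\|\pi_T)\le Cp^2/N+Cp^{\,1-4\theta d_1^2/c+o(1)}\longrightarrow0.
$$

Pinsker's inequality completes the proof. ∎
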